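# Rounding Errors Cannot Beat Newton's Iteration Without Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floating-point addition and multiplication were recently shown to be complete: by exploiting their rounding errors, a straight-line program can compute any function on finite floats. This invalidates the classical lower bounds for numerical algorithms, which assume that a division-free program computes a polynomial. It raises the question of whether rounding errors can also make programs shorter.

We prove that Newton's iteration remains optimal up to a constant factor. Every division-free program that computes $1/x$ or $\sqrt x$ to $p$ bits performs $\Omega(\log p)$ operations, whatever its precision, rounding rules, constants, and branches. This follows from a general trade-off between accuracy, length, and degree, which also bounds the size of floating-point neural networks. We then show that rounding errors give exponential speedups in two other settings. With division, they allow square roots in $O(\log\log p)$ operations at precision $p+O(1)$. With precision $O(p^3)$, they allow every analytic function in $\log_2p+O(1)$ additions and multiplications. The second speedup cannot be certified by interval analysis: for a typical analytic function, even a very loose interval bound forces $\Omega(p)$ operations.

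**Keywords:** Floating point · Lower bounds · Newton's iteration · Neural networks · Interval analysis

## 1 Introduction

**Background.** Hwang, Lee, Park, Park, and Saad [8] showed that rounding error is a computational resource. A floating-point network with the identity activation would be affine in exact arithmetic, yet it can represent any rounded target, and interval analysis can recover the target's range exactly. They deduced that the class $\mathcal F_{\oplus,\otimes}$ of straight-line programs built from floating-point additions, multiplications, and constants simulates every halting program on finite floats that does not return NaN.

Their construction enumerates the inputs, so it does not tell us what a simulation must cost. Division is the natural test case. Newton's iteration computes $1/x$ to $p$ bits with $O(\log p)$ additions and multiplications, and is the standard way to implement division by these operations [4, 14]. In exact arithmetic it is optimal, because each multiplication at most doubles the degree. Could a program that deliberately uses rounding errors and well-chosen constants divide in a constant number of steps?

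**Key challenges.** The degree argument fails, since by [8] programs of degree one already compute everything. Counting polynomial pieces fails, since one rounding can create exponentially many. Counting programs says nothing about one explicit target. The known tight bound for square roots with the floor function [6] allows only the constants 0 and 1, and becomes false when other constants are permitted (§3.3).

**This work.** We prove that a program of length $L$ and degree $D$ can compute $1/x$, and other standard functions, to at most
$$O\big(LD^3\log(2LD)\big)$$
bits. The bound does not depend on the floating-point format.

The proof feeds the program a high-dimensional grid of inputs. On that grid, each rounding differs from a polynomial by a carry with few possible values. Fixing all carries leaves a dense subset on which the program is a polynomial of degree $D$. A divisibility argument shows that every such subset distinguishes the target from all polynomials of this degree.

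**Contributions.**

- We prove the trade-off (§3.2, §5). It shows that division and square root cost $\Theta(\log p)$ additions and multiplications, and that identity and ReLU networks need size $\Omega(p/\log p)$ in every format.
- We show that a divider changes the answer: algebraic functions take $O(\log\log p)$ operations, with only a constant number of guard bits (§4.1).
- We show that, in a long enough format, every analytic function takes $\log_2p+O(1)$ additions and multiplications. For the standard functions this is within a factor $3+o(1)$ of our lower bound (§4.2).
- We separate the two notions of completeness in [8] quantitatively. For a random analytic function, pointwise approximation costs $\Theta(\log p)$ operations, while interval approximation costs $\Theta(p)$ (§4.3).

These results are asymptotic. The constants are too large to settle operation counts for a fixed format such as float64.

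## 2 Preliminaries

Logarithms are in base 2, and $\log^+z=\max\{0,\log z\}$. For a polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients.

### 2.1 Floating Point

A format $\mathbb F$ has an $(M+1)$-bit significand, exponents from $e_{\min}=1-e_{\max}$ to $e_{\max}$, and subnormal numbers. The operations $\oplus,\ominus,\otimes,\oslash$ round the exact result to nearest, with ties to even. Our constructions assume $e_{\max}\ge2M$. Our lower bounds do not.

Let $I$ be a compact interval. A floating-point program $P$ *computes $f$ to $p$ bits on $I$* if $M\ge p$ and $|P(x)-f(x)|\le2^{-p}$ for every float $x\in I$. Note that all multiples of $2^{-p}$ in $[0,2]$ are then floats. Programs and their constants may depend on $p$ and on the format.

### 2.2 Neural Networks and Interval Semantics

A floating-point network alternates affine maps, evaluated with $\oplus$ and $\otimes$, with a coordinatewise activation. Its *size* is the number of neurons plus the number of nonzero weights.

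For $P\in\mathcal F_{\oplus,\otimes}$, the interval semantics $P^\sharp$ is that of [8]. Each operation is applied to the four pairs of operand endpoints, and returns the interval $\langle l,h\rangle$ between the least and greatest results. If NaN can occur, it returns $\top$. The *width* of $\langle l,h\rangle$ is $h-l$. We give infinite width to $\top$ and to intervals with an infinite endpoint.

## 3 A Lower Bound Over Floats

### 3.1 Rounding Programs

We work in a model that does not refer to a format. Define the *class* of a real number $a\ne0$ by $\operatorname{cls}(a)=(\operatorname{sign}a,\lfloor\log|a|\rfloor)$, and give 0 a class of its own.

**Definition 1.** A *rounding program* is a finite binary tree with a real input $x$. At each internal node, an arbitrary yes/no question about $x$ selects an outgoing edge. The instruction on that edge writes a new register $v$, using operands $a,b$ that are the input, earlier registers, or real constants. It has one of three forms:

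- **(R1)** $v\leftarrow a+b$, $v\leftarrow a-b$, or $v\leftarrow ab$.
- **(R2)** $v\leftarrow u\lfloor a/u\rfloor$ or $v\leftarrow u\lceil a/u\rceil$, where $u>0$ is any function of $\operatorname{cls}(a)$.
- **(R3)** $v\leftarrow h(\operatorname{cls}(a))$, where $h$ is any real-valued function.

The output is the last register written. The *length* is the depth of the tree.

The input has degree 1. Constants and results of (R3) have degree 0. Sums and differences take the larger degree, products add degrees, and (R2) preserves degree. The *degree* of the program is the largest degree that occurs. It is at most $2^m$, where the *multiplicative depth* $m$ is the largest number of products of two nonconstant operands in a chain of dependent instructions.

A floating-point addition or multiplication takes two steps: compute the exact result, then ask which way it rounds and apply (R2). Overflow and NaN take a bounded number of extra questions, whose answers the tree remembers. Fused multiply-add, comparisons, ReLU, floor, exponent extraction, and format conversion also take $O(1)$ steps. Thus a division-free program that performs at most $N$ such operations is a rounding program of length $O(N)$. This holds for all rounding modes and for mixed or unbounded precision. A table lookup with a $t$-bit index takes $t$ steps.

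### 3.2 Main Result

**Theorem 1.** *Let $L,D,p\ge1$ be integers, $I=[x_0,x_0+1]$, and $f\in C^{D+2}(I)$. Put*
$$a=\frac{f^{(D+1)}(x_0)}{(D+1)!},\qquad b=\sup_I\frac{|f^{(D+2)}|}{(D+2)!},$$
*and assume $a\neq0$. Suppose that a rounding program $P$ of length at most $L$ and degree at most $D$ satisfies $|P(x)-f(x)|\le2^{-p}$ on $I\cap(x_0+2^{-p}\mathbb Z)$. Then*
$$p\le2^{15}LD^3\lceil\log(2LD)\rceil+(D+2)\log^+\frac{1+b}{|a|}.\tag{1}$$

**Corollary 1.** *Let $f$ be one of $1/x$, $\sqrt x$, $1/\sqrt x$, $\ln x$, $e^x$, $\sin x$. Suppose that a division-free floating-point program, in any format, computes $f$ to $p$ bits on $[1,2]$ with at most $N$ operations. Then*
$$N\ge\tfrac13\log p-O(\log\log p).$$
*If $N\le p^{1-\epsilon}$ for a fixed $\epsilon>0$, its multiplicative depth is at least $(\epsilon/3-o(1))\log p$.*

*Proof.* For these functions, $|f^{(j)}(1)|\ge1/4$ for all $j\ge2$, and $b\le2$. The last term of (1) is therefore $O(D^2\log(2D))$. With multiplicative depth $m$, we get $p=O(N\,8^m(m+\log(2N)))$. Both claims follow, the first because $m\le N$. ∎

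Newton's division-free iterations compute the first three functions in $O(\log p)$ operations when $M\ge p+O(1)$ [4]. Their complexity is therefore $\Theta(\log p)$. In particular, every program in $\mathcal F_{\oplus,\otimes}$ that simulates $1\oslash x$ on $[1,2]$ has $\Omega(\log M)$ operations.

**Corollary 2.** *Let $f\in C^3([0,1])$ with $f''(0)\neq0$. Every floating-point network with identity, ReLU, leaky ReLU, step, or floor activations that computes $f$ to $p$ bits on $[0,1]$ has size $\Omega_f(p/\log p)$, whatever its depth and format.*

*Proof.* A network of size $S$ is a rounding program of length $O(S)$ and degree 1. ∎

Real ReLU networks of size $O(p)$ approximate $x^2$ to $p$ bits [20]. So the rounding errors that make identity networks universal save at most a logarithmic factor over that construction.

### 3.3 Comparison With Existing Results

In exact arithmetic, the degree alone limits the accuracy of a straight-line program. Over floats the length must also appear, by [8]. The dependence on $L$ in (1) is optimal up to the logarithm. Indeed, if $L\ge8D$, then $\lfloor L/2\rfloor$ questions locate $x$, and a stored Taylor polynomial of degree $D$ gives $\Omega(LD)$ bits of $1/x$. We do not know the best power of $D$.

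The closest lower bounds concern square roots computed with $+,-,\times,/,\lfloor\cdot\rfloor$ and the constants $\{0,1\}$. Mansour, Schieber, and Tiwari [12] proved $\Omega(\sqrt{\log p})$. With Bshouty [6] they improved this to $\Omega(\log p)$, also allowing bitwise operations and arbitrary yes/no questions.

Their model has division and ours has arbitrary constants, so the two are incomparable. Neither theorem extends to both features together. With division, unrestricted constants, and unrestricted precision, any polynomial can be evaluated on a finite domain in $O(1)$ steps [11]. Theorem 2 shows that the logarithmic bound fails even when the precision is only $p+O(1)$.

## 4 The Power of Rounding Errors

This section shows what happens when division, extra precision, or interval analysis is added. Full proofs are in Appendix A.

### 4.1 Division

**Theorem 2.** *Let $F\in\mathbb Z[x,y]$. Let $f$ be continuous on a compact interval $I$, with $F(x,f(x))=0$ and $F_y(x,f(x))\neq0$ on $I$. For every large $M$, some straight-line program with $O(\log\log M)$ operations $\oplus,\ominus,\otimes,\oslash$ computes $f$ to $M-O(1)$ bits on $I$. The implied constants depend only on $F$, $f$, and $I$.*

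*Proof sketch.* While only $h\ll M$ bits are correct, most of the significand is unused. That space lets us perform $\Omega(\log(M/h))$ Newton steps at once, using remainders of stored constants. Each round shrinks $\log(M/h)$ by a constant factor. See §A.1. ∎

Together with Corollary 1, this shows that division shortens square-root programs exponentially.

### 4.2 Analytic Functions

**Theorem 3.** *Let $f$ be analytic on a neighborhood of $[0,1]$. If $M\ge C_fp^3$, some program in $\mathcal F_{\oplus,\otimes}$ with $\log p+O_f(1)$ operations computes $f$ to $p$ bits on $[0,1]$.*

*Proof sketch.* Repeated squaring packs all powers of the input into one float. One constant multiplication forms the required linear combination, and rounding extracts it. See §A.2. ∎

The theorem also applies on $[1,2]$, where $x\ominus1$ is exact. Hence Corollary 1 is tight within a factor $3+o(1)$ for all six functions.

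### 4.3 The Cost of Interval-Completeness

Let $\mathcal A$ be the set of functions $f(x)=\sum_{j\ge0}a_jx^j$ on $[0,1]$ with $0\le a_j\le2^{-j}$. Draw the coefficients independently and uniformly.

Almost every $f\in\mathcal A$ has pointwise cost $\Theta(\log p)$. The upper bound is Theorem 3. For the lower bound, apply (1) at $x_0=0$. Here $b\le2$, and by Borel–Cantelli, $\log(1/a_j)=O_f(j)$ almost surely.

**Theorem 4.**

1. *Let $f\in\mathcal A$, let $p$ be large, and let $M\ge2p$. Some $P\in\mathcal F_{\oplus,\otimes}$ with $O(p)$ operations has the following property: for all floats $0\le l\le h\le1$, the endpoints of $P^\sharp(\langle l,h\rangle)$ are within $2^{-p}$ of those of $f([l,h])$.*
2. *There is $c>0$ such that the following holds for almost every $f\in\mathcal A$ and all large $p$. If $P\in\mathcal F_{\oplus,\otimes}$, in any format, computes $f$ to $p$ bits on $[0,1]$ and $P^\sharp(\langle0,1\rangle)$ has width at most $2^p$, then $P$ has more than $cp$ operations.*

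*Proof sketch.* Horner's rule gives part 1. For part 2, rescale each register by the width of its interval. Each operation then has an $O(p)$-bit description, however long its constants are, plus two bits of advice per input. The values of $f$ at $\Theta(p)$ points carry $\Omega(p^2)$ bits. See §A.3. ∎

The width allowed in part 2 is exponentially larger than the true range of $f$. The theorem covers identity networks. It does not cover ReLU networks, which can clamp their output.

## 5 Proof of the Lower Bound

Fix $L,D\ge1$ and set
$$T=32D,\qquad k=64LD\lceil\log(2LD)\rceil,\qquad G=\{0,\dots,T-1\}^k,$$
$$B=2^{33},\qquad\theta=(1,B,\dots,B^{k-1}).$$
Note that $k\ge\max\{T,64\}$. Call $A\subseteq G$ *dense* if $|A|\ge2^{-k}|G|$.

The proof has two parts. The first makes the program a polynomial on a dense set. The second shows that every dense set detects one further degree.

**Lemma 1.** *Let $P$ be a rounding program of length at most $L$ and degree at most $D$, and let $\xi:\mathbb R^k\to\mathbb R$ be affine. Then $P\circ\xi$ agrees on some dense set with a real polynomial of degree at most $D$.*

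**Lemma 2.** *For every dense $A$, there are integers $(\mu_n)_{n\in A}$ with $\sum_n|\mu_n|\le2^{kT}$ such that*
$$\sum_n\mu_nq(n)=0\ \text{ whenever }\deg q\le D,\qquad\text{and}\qquad\sum_n\mu_n(\theta\cdot n)^{D+1}\ne0 .$$

*Proof of Theorem 1.* Let $s=\lfloor p/(D+2)\rfloor$, $\rho=2^{-s}$, and $J=2^{34k}$. On $G$ we have $0\le\theta\cdot n\le TB^k\le J$. We claim that
$$s\le134kD+\log^+\frac{1+b}{|a|}.\tag{2}$$

This is clear if $s<34k$. Otherwise $\rho J\le1$, so every point $\xi(n)=x_0+\rho\,\theta\cdot n$ with $n\in G$ lies in $I\cap(x_0+2^{-p}\mathbb Z)$. Take $A$ from Lemma 1 and $\mu$ from Lemma 2. Then $\sum_n\mu_nP(\xi(n))=0$.

By Taylor's theorem,
$$f(\xi(n))=q_0(n)+a\rho^{D+1}(\theta\cdot n)^{D+1}+e(n),$$
where $\deg q_0\le D$ and $|e(n)|\le b(\rho J)^{D+2}$. Sum against $\mu$. The term $q_0$ disappears, and $\sum_n\mu_n(\theta\cdot n)^{D+1}$ is a nonzero integer. Since $2^{-p}\le\rho^{D+2}$,
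$$|a|\rho^{D+1}\le2^{kT}\big(2^{-p}+b(\rho J)^{D+2}\big)\le2^{kT}(1+b)(\rho J)^{D+2}.$$
Taking logarithms gives (2), because $kT+34k(D+2)\le134kD$.

Finally, $p<(D+2)(s+1)$ and $(D+2)(134kD+1)\le405kD^2$. As $405\cdot64<2^{15}$, this proves (1). ∎

### 5.1 Proof of Lemma 1

Put $Q=((k+1)T)^D$ and $\ell=\lceil\log(2LD)\rceil$. Since $\ell\le2LD$,
$$(k+1)T\le2080LD^2\ell\le520(2LD)^3\le2^{13\ell}.$$
Hence $Q^{4L}\le2^k$.

There are $R\le(k+1)^D$ monomials $n^\alpha$ of degree at most $D$. On $G$, each takes integer values in $[0,T^D)$, so their sum is less than $Q$.

**A polynomial meets few classes.** Let $\deg q\le D$. Suppose that $q$ takes nonzero values $v_1,\dots,v_t$ on $G$ with $|v_{i+1}|>2|v_i|$. Their $2^t$ subset sums are distinct. Each subset sum is determined by the sums of the $R$ monomials over the corresponding points, and these are integers in $[0,tT^D)$. Thus $2^t\le(tT^D)^R$, which gives
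$$t\le Q\log t+Q\le3Q\sqrt t.$$
So $t\le9Q^2$. Taking every second exponent among the values of $q$ produces such a sequence. Hence at most $18Q^2$ exponents occur, and at most $36Q^2+1$ classes.

**Fixing the carries.** We descend the tree while shrinking a set $A$, initially $G$. We maintain two properties. All inputs $\xi(n)$ with $n\in A$ have followed the same path. Also, each register agrees on $A$ with a polynomial in $n$ whose degree is at most that of the register.

At each step, first keep the more common answer to the question. Instruction (R1) preserves both properties. For (R2) or (R3), keep the most common class of the operand $a$. The result of (R3) is then constant, and so is the unit $u$ in (R2).

In the case of (R2), write $a/u=\sum_\alpha\gamma_\alpha n^\alpha$ on $A$. Since $\sum_\alpha\lfloor\gamma_\alpha\rfloor n^\alpha$ is an integer,
$$v/u=\sum_\alpha\lfloor\gamma_\alpha\rfloor n^\alpha+c(n),$$
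where the carry $c(n)$ is the floor or ceiling of
$$\sum_\alpha(\gamma_\alpha-\lfloor\gamma_\alpha\rfloor)\,n^\alpha\in[0,Q).$$
Keep the most common of the at most $Q+1$ values of $c$. Now $v$ is a polynomial of the required degree on $A$.

One step divides $|A|$ by at most $2(36Q^2+1)(Q+1)\le Q^4$. At the leaf, $|A|\ge Q^{-4L}|G|\ge2^{-k}|G|$. ∎

### 5.2 Proof of Lemma 2

Write $\binom n\alpha=\prod_i\binom{n_i}{\alpha_i}$. This polynomial equals $n^\alpha/\alpha!$ plus terms of lower degree. Its values on $G$ are nonnegative integers, and
$$\sum_{n\in G}\sum_\alpha\binom n\alpha=(2^T-1)^k<2^{kT}.\tag{3}$$

**Step 1: a relation of high order.** The number of $\alpha$ with $|\alpha|\le2kD$ is
$$\binom{2kD+k}{k}\le(e(2D+1))^k\le(9D)^k.$$
Map each subset $S\subseteq A$ to the vector $\big(\sum_{n\in S}\binom n\alpha\big)_{|\alpha|\le2kD}$. By (3), there are at most $2^{kT(9D)^k}$ such vectors. Since $(16/9)^k>k^2\ge kT$, we have
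$$|A|\ge(16D)^k>kT(9D)^k.$$
So two distinct subsets have the same vector. The difference of their indicators is a nonzero $\lambda\in\{0,\pm1\}^A$ that annihilates all polynomials of degree at most $2kD$.

Let $r$ be the least degree of a polynomial that $\lambda$ does not annihilate. Every function on $G$ is a polynomial of degree at most $k(T-1)$, so $2kD<r\le kT$. Define the homogeneous polynomial
$$\varphi(y)=\frac1{r!}\sum_{n\in A}\lambda_n(n\cdot y)^r .$$
By minimality of $r$, its coefficient at $y^\alpha$ is $\sum_n\lambda_nn^\alpha/\alpha!=\sum_n\lambda_n\binom n\alpha$. Thus $\varphi$ is nonzero, has integer coefficients, and satisfies $\|\varphi\|_1\le2^{kT}$.

**Step 2: divisibility.** Let $\partial=\sum_i\theta_i\,\partial/\partial y_i$. We show that $\partial^{D+1}\varphi\neq0$.

Suppose otherwise. Choose $j\le D$ so that $\psi=\partial^j\varphi\ne0$ and $\partial\psi=0$. The polynomial $\psi$ is homogeneous of degree $r-j$, has integer coefficients, and satisfies
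$$\|\psi\|_1\le(rB^{k-1})^j\,2^{kT}.\tag{4}$$

Put $z_i=y_{i+1}-By_i$ for $1\le i<k$. The change of variables from $y$ to $(y_1,z_1,\dots,z_{k-1})$ is invertible over $\mathbb Z$, and $\partial y_1=1$, $\partial z_i=0$. So $\partial\psi=0$ means that
$$\psi=\sum_{|\gamma|=r-j}c_\gamma z^\gamma\qquad\text{with }c_\gamma\in\mathbb Z.$$

In the lexicographic order with $y_1>\dots>y_k$, the leading term of $z^\gamma$ is $(-B)^{r-j}y_1^{\gamma_1}\cdots y_{k-1}^{\gamma_{k-1}}$. Different $\gamma$ give different leading monomials. Hence the leading coefficient of $\psi$ is a nonzero multiple of $B^{r-j}$. By (4) and $r\le k^2\le2^k$,
$$B^{r-kj}\le r^D2^{kT}\le2^{33kD}=B^{kD}.$$
This contradicts $r-kj>kD$.

**Step 3: lowering the order.** By Step 2, some monomial $y^\beta$ with $|\beta|=r-D-1$ has a nonzero coefficient in $\partial^{D+1}\varphi$. By minimality of $r$, that coefficient is
$$\sum_n\lambda_n(\theta\cdot n)^{D+1}\frac{n^\beta}{\beta!}=\sum_n\lambda_n\binom n\beta(\theta\cdot n)^{D+1}.$$
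Set $\mu_n=\lambda_n\binom n\beta$. Then $\sum_n\mu_n(\theta\cdot n)^{D+1}\ne0$, and (3) gives $\sum_n|\mu_n|\le2^{kT}$. If $\deg q\le D$, then $\binom n\beta q(n)$ has degree less than $r$, so $\mu$ annihilates $q$. ∎

## 6 Related Work

**Floating-point expressiveness.** Universality of floating-point networks is studied in [8, 15, 16], and floating-point completeness was introduced in [8]. Kornerup et al. [9] prove minimality and impossibility results for summation algorithms. We know of no earlier growing lower bound for computing $1/x$ by additions and multiplications that allows arbitrary constants and deliberate use of rounding.

**Arithmetic with the floor function.** Degree bounds for exact iterations are classical [10], and §3.3 compares our theorem with [6, 12]. Expressions in $+,\times,\lfloor\cdot\rfloor$ are known as generalized polynomials [2]. Splitting coefficients into integer and fractional parts is a standard manipulation for them. Step 1 of Lemma 2 is Siegel's pigeonhole argument, and Step 2 is related to the divisibility argument behind Roth's lemma [3].

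Our constructions adapt known ideas. Evaluating a polynomial by packing powers and extracting a digit is due to Mansour, Schieber, and Tiwari and to Bshouty; see [11, §2]. Theorem 3 replaces the division in that method by repeated squaring. Theorem 2 combines the remainder technique of [5] with a schedule of high-order Newton steps like that of Reif and Tate [17].

Yarotsky [21] showed that floor together with a non-polynomial analytic activation gives universal approximation at fixed size. Theorem 1 shows that polynomial activations cannot do this, even for the single target $1/x$.

**Interval universal approximation.** Real-valued networks admit interval approximation [1, 19], but constructing them is hard [19], and exact bounds are generally unattainable [13]. Floating-point programs attain exact bounds [8]. Theorem 4 gives an unconditional cost for this property, already in one dimension.

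## References

1. M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. ICLR, 2020.
2. V. Bergelson, A. Leibman. Distribution of values of bounded generalized polynomials. *Acta Math.* 198, 2007.
3. E. Bombieri, W. Gubler. *Heights in Diophantine Geometry.* Cambridge, 2006.
4. R. Brent, P. Zimmermann. *Modern Computer Arithmetic.* Cambridge, 2010.
5. N. Bshouty, Y. Mansour, B. Schieber, P. Tiwari. Fast exponentiation using the truncation operation. *Comput. Complexity* 2, 1992.
6. N. Bshouty, Y. Mansour, B. Schieber, P. Tiwari. A tight bound for approximating the square root. *Inform. Process. Lett.* 63, 1997.
7. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.
8. G. Hwang, W. Lee, Y. Park, S. Park, F. Saad. Floating-point neural networks are provably robust universal approximators. CAV, 2025. arXiv:2506.16065.
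9. P. Kornerup, V. Lefèvre, N. Louvet, J.-M. Muller. On the computation of correctly rounded sums. *IEEE Trans. Comput.* 61, 2012.
10. H. T. Kung. A bound on the multiplicative efficiency of iteration. *J. Comput. System Sci.* 7, 1973.
11. K. Lürwer-Brüggemeier, M. Ziegler. On faster integer calculations using non-arithmetic primitives. arXiv:0709.0624.
12. Y. Mansour, B. Schieber, P. Tiwari. The complexity of approximating the square root. FOCS, 1989.
13. M. Mirman, M. Baader, M. Vechev. The fundamental limits of neural networks for interval certified robustness. *TMLR*, 2022.
14. J.-M. Muller et al. *Handbook of Floating-Point Arithmetic*, 2nd ed. Birkhäuser, 2018.
15. Y. Park, G. Hwang, W. Lee, S. Park. Expressive power of ReLU and step networks under floating-point operations. arXiv:2401.15121.
16. Y. Park, G. Hwang, W. Lee, S. Park. Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704.
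17. J. Reif, S. Tate. Optimal size integer division circuits. *SIAM J. Comput.* 19, 1990.
18. L. N. Trefethen. *Approximation Theory and Approximation Practice.* SIAM, 2013.
19. Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. POPL, 2022.
20. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
21. D. Yarotsky. Elementary superexpressive activations. ICML, 2021.

## A Proofs of the Results in §4

For a float $v$ with $|v|\le2^{M-1}$, define
$$[v]=(v\oplus3\cdot2^{M-1})\ominus3\cdot2^{M-1}.$$
This is an integer nearest to $v$, because the floats in $[2^M,2^{M+1}]$ are exactly the integers there.

### A.1 Proof of Theorem 2

**Lemma 3.** *Let $r,w\ge1$ be integers. Let $\Pi\in\mathbb Z[X,Y]$ have degree less than $r$ in each variable and coefficients bounded by $2^w$. If $M\ge260r^3w$, then $O(1)$ floating-point operations evaluate $\Pi$ exactly at all integers $|X|,|Y|\le2^w$.*

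*Proof.* Suppose that $U=qV+W$ in integers, with $V>0$, $|U|,V\le2^{M-4}$, and $|W|\le V/8$. Then $U\oslash V$ is within $1/8+1/32$ of $q$. Hence $U\ominus([U\oslash V]\otimes V)=W$ exactly.

For $w'\ge w$, arguments bounded by $2^{w'}$ give $|\Pi|\le r^22^{(2r-1)w'}\le2^{4rw'}$. Put $w_1=4rw+4$, $w_2=4rw_1+4$, and $Z_i=2^{w_i}$. Store the constant $\Pi(Z_1,Z_2)$, whose magnitude is at most $2^{256r^3w}\le2^{M-4}$. We have
$$\Pi(Z_1,Z_2)\equiv\Pi(Z_1,Y)\pmod{Z_2-Y},$$
$$\Pi(Z_1,Y)\equiv\Pi(X,Y)\pmod{Z_1-X}.$$
In each congruence, the right side has magnitude at most one eighth of the modulus. Two remainder computations therefore give $\Pi(X,Y)$. ∎

**Setup.** Let $\Phi(x,y)=y-F(x,y)/F_y(x,y)$ be the Newton map. By the implicit function theorem and compactness, there is $K=2^\kappa$, with integer $\kappa\ge4$, having two properties. First, $f$ extends to a $K$-Lipschitz root of $F$ on the $1/K$-neighborhood of $I$. Second, for $x$ in that neighborhood and $|y-f(x)|\le1/K$,
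$$|x|,|y|\le K,\qquad|F_y(x,y)|\ge1/K,\qquad|\Phi(x,y)-f(x)|\le K|y-f(x)|^2.$$
Say that $y$ has *quality $h$* at $x$ if $K|y-f(x)|\le2^{-h}$. An exact Newton step doubles any nonnegative quality.

Let $g\ge2$ bound the total degrees of $H=yF_y-F$ and $F_y$. Define $U_0=y$, $V_0=1$, and
$$U_{j+1}=V_j^gH(x,U_j/V_j),\qquad V_{j+1}=V_j^gF_y(x,U_j/V_j).$$
These are integer polynomials. At points of nonnegative quality, $V_j\ne0$ and $U_j/V_j$ is the $j$-th Newton iterate. Each step multiplies the degree and $\log\|\cdot\|_1$ by at most $g$ and adds a constant. So for some integer $c\ge2$, both quantities are below $c^j$ for all $j\ge1$. Put $\Gamma=2080c^4$.

**One round.** Suppose that the float $y$ has integer quality $h\ge\kappa$ at $x$, and that $M/h\ge\Gamma^j$ with $j\ge1$. We obtain quality $2^{j-1}h$ in $O(1)$ operations.

Let $r=c^j$ and $t=2^jh+2\kappa\le2^{j+1}h$. Compute $X=[2^tx]$ and $Y=[2^ty]$, and write $\tilde x=2^{-t}X$, $\tilde y=2^{-t}Y$. Then
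$$K|\tilde y-f(\tilde x)|\le2^{-h}+K^22^{-t}\le2^{1-h}.$$

The expressions $2^{tr}U_j(\tilde x,\tilde y)$ and $2^{tr}V_j(\tilde x,\tilde y)$ are integer polynomials in $X,Y$. Lemma 3 applies with $w=2tr$, since $520r^4t\le\Gamma^jh\le M$. Evaluate both and divide, obtaining $y'$.

The exact quotient has quality $2^j(h-1)$ at $\tilde x$. Replacing $\tilde x$ by $x$, and rounding the quotient, each contribute an error of at most $K2^{-t-1}$. Hence
$$K|y'-f(x)|\le2^{-2^j(h-1)}+2^{-2^jh}\le2^{-2^{j-1}h}.$$

**Schedule.** By Weierstrass's theorem, a fixed polynomial provides quality $\kappa$ on $I$ for all large $M$. Let $R=M/h$, where $h$ is the quality guaranteed so far. While $R\ge\Gamma^3$, perform a round with $j=\lfloor\log_\Gamma R\rfloor$. Since $j-1\ge\frac12\log_\Gamma R$, the new ratio is at most $R^{1-1/(2\log\Gamma)}$.

After $O(\log\log M)$ rounds, $h>M/\Gamma^3$. An ordinary floating-point Newton step takes an error $e$ to at most $Ke^2+O(2^{-M})$, so $O(1)$ such steps finish the computation. The schedule does not depend on $x$, so the program is straight-line. ∎

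### A.2 Proof of Theorem 3

The Chebyshev series of an analytic function has geometrically decaying coefficients [18, Ch. 8]. The $i$-th Chebyshev polynomial for $[0,1]$ has $\|\cdot\|_1\le6^i$. Hence there are a power of two $N=O_f(p)$ and a polynomial $\sum_{i=0}^Na_ix^i$ within $2^{-p-2}$ of $f$ on $[0,1]$, with $|a_i|\le2^{O_f(p)}$.

Choose $q=p+O_f(1)$ so that $X=[2^qx]$ satisfies $|f(2^{-q}X)-f(x)|\le2^{-p-2}$. Put $S=(q+1)N+p+2$, and let $c_i$ be an integer nearest to $2^{S-qi}a_i/\binom Ni$. Then
$$\Big|2^{-S}\sum_ic_i\binom NiX^i-\sum_ia_i(2^{-q}X)^i\Big|\le2^{-S}(1+2^q)^N\le2^{-p-2}.$$
It remains to compute $\sum_ic_i\binom NiX^i$.

Expand, as a polynomial in $\beta$,
$$V=\Big(\sum_{i=0}^Nc_i\beta^{N-i}\Big)(1+\beta X)^N=\sum_{l=0}^{2N}d_l\beta^l .$$
The required sum is $d_N$. All $|d_l|$ are at most $\max_i|c_i|\,(1+2^q)^N=2^{O_f(p^2)}$. Fix a power of two $\beta=2^{O_f(p^2)}$, at least 8, with $|d_l|\le\beta/8$ for every $l$ and every input.

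The first factor of $V$ is a constant, and the second takes $\log N$ squarings. For every $m$, the terms with $l<m$ contribute less than $1/2$ in magnitude to $V\beta^{-m}$. Therefore
$$d_N=[V\beta^{-N}]-\beta\,[V\beta^{-N-1}].$$
After $X$ is formed, every value is an integer of $O_f(p^3)$ bits times a power of two with exponent $O_f(p^3)$. So for $C_f$ large enough, only the intended roundings are inexact. Output $2^{-S}d_N$. ∎

### A.3 Proof of Theorem 4

**Part 1.** Truncate $f$ at degree $p+2$, round the coefficients, and use Horner's rule. All values are nonnegative and bounded, and multiplication by $x\le1$ does not amplify errors. The total error is at most $2^{-p-2}+O(p2^{-M})\le2^{-p}$.

Both operations are monotone on nonnegative floats, so $P^\sharp(\langle l,h\rangle)=\langle P(l),P(h)\rangle$. Since $f$ is nondecreasing, part 1 follows.

**Part 2.** We first bound the number of behaviors that a program with a bounded interval semantics can have.

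**Lemma 4.** *There is a constant $C_1\ge1$ with the following property. For all $L,p\ge1$ and $x_1,\dots,x_s\in[0,1]\cap2^{-p}\mathbb Z$, there is a set $\mathcal N\subset\mathbb R^s$ of size at most $2^{C_1L(p+L+s)}$ such that the following holds. Let $P\in\mathcal F_{\oplus,\otimes}$, in any format with $M\ge p$, have at most $L$ operations. If $|P(0)|\le3$ and $P^\sharp(\langle0,1\rangle)$ has width at most $2^p$, then $(P(x_i))_i$ is within $2^{-p}$ of $\mathcal N$ in the maximum norm.*

*Proof.* We describe $(P(x_i))_i$ approximately using $O(L(p+L+s))$ bits.

Run the interval analysis on $\langle0,1\rangle$ and discard registers that do not feed the output. All remaining intervals are finite, since an infinite endpoint or $\top$ would propagate to the output. Replace registers of width zero by constants. If the output is constant, $O(p)$ bits suffice. Otherwise, record the wiring in $O(L\log(2L))$ bits. Let $\delta=2^{-t}$, with $t$ chosen below.

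*Normalization.* Let a register $v$ have interval $\langle l,h\rangle$ and width $w$. Choose the integer $e$ with $2^e\le w<2^{e+1}$, and set
$$\Delta=2^e\delta,\qquad o=\Delta\lfloor l/\Delta\rfloor,\qquad\hat v=(v-o)/2^e.$$
The normalized interval lies in $[0,3]$ and has length at least 1. For the input, $\hat x=x$.

Let $v^*$ be the exact result of the operation before rounding, normalized in the same way. Adjacent gaps between floats differ by a factor of at most 2. So, as the operands range over their real intervals, the exact result stays in $[l-w,h+w]$, and $v^*\in[-2,5]$.

Now $v^*$ is affine in each normalized operand separately, and is bounded on a rectangle in $[0,3]^2$ with sides at least 1. Its at most four coefficients are therefore $O(1)$. Record them to accuracy $\delta$, using $O(t)$ bits.

*The rounding grid.* Let $\mathcal S$ be the normalized image of $\mathbb F\cap[l,h]$, and let $\mathcal S'=\{0\}\cup(\mathcal S\cap\delta\mathbb Z)$. Rounding a float in $[l,h]$ down to a multiple of $\Delta$ gives either $o$ or a float in $[l,h]$. So each of $\mathcal S,\mathcal S'$ lies within $\delta$ of the other.

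There are only $2^{O(t)}$ possibilities for $\mathcal S'$, over all formats:

- Suppose $[l,h]\subseteq[-2^{e+2},2^{e+2}]$. In units of $\Delta$, the relevant floats are the integers in a subinterval of $[-2^{t+2},2^{t+2}]$ that are divisible by $2^g$ and have at most $m$ significant bits, for some $0\le g,m\le t+3$.
- Otherwise, $l$ and $h$ have the same sign and are within a factor 2. The interval meets at most two binades, so $\mathcal S\cap\delta\mathbb Z$ is a union of at most two arithmetic progressions in $\delta\mathbb Z\cap[0,3]$.

Record $\mathcal S'$ with $O(t)$ bits.

*Advice.* Suppose we know a number $v'$ with $|v'-v^*|\le\epsilon$. Consider three candidates:

- $v'$ itself;
- the least point of $\mathcal S'$ above $v'+\epsilon+\delta$;
- the greatest point of $\mathcal S'$ below $v'-\epsilon-\delta$.

One of them is within $\epsilon+2\delta$ of $\hat v$. Indeed, suppose $\hat v>v'+\epsilon+2\delta$. No point of $\mathcal S$ lies strictly between $v^*$ and $\hat v$. So $\mathcal S'$ misses $(v'+\epsilon+\delta,\hat v-\delta)$ but meets $[\hat v-\delta,\hat v+\delta]$, and the second candidate works. The case $\hat v<v'-\epsilon-2\delta$ is symmetric. Record the choice with two bits for each register and each $x_i$.

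*Decoding.* By induction, the recorded data determine the $j$-th normalized register to accuracy $C_0^j\delta$, for an absolute constant $C_0$, as long as this error is at most 1. Take $t=2p+2+\lceil L\log C_0\rceil$.

At the output, $2^e\le2^p$ and $|o|\le3+3\cdot2^p$. Record both numbers rounded to multiples of $2^{-p-3}$. We then recover each $P(x_i)=o+2^e\hat v$ within $2^{-p}$. The description has $O(L(t+s))$ bits, as required. ∎

To finish, let $s$ be the power of two in $(p/16,p/8]$, and let $x_i=(i-1)/s$. Condition on the coefficients $a_j$ with $j\ge s$. The vector $(f(x_i))_i$ is then uniform on an affine image of a box of volume $2^{-s(s-1)/2}$. The Vandermonde determinant of this map is
$$\prod_{i=1}^{s-1}\frac{i!}{s^i}\ge e^{-s^2},$$
because $s^i/i!\le e^s$. So the vector has density at most $2^{2s^2}$.

The probability that it lies within $2^{1-p}$ of a given point is at most $2^{(2-p)s+2s^2}\le2^{-p^2/32}$. Take $c=1/(192C_1)$ and $L=\lfloor cp\rfloor$, so that $|\mathcal N|\le2^{p^2/64}$. By Lemma 4, the probability that $f$ has a program violating part 2 at accuracy $p$ is at most $2^{-p^2/64}$. The Borel–Cantelli lemma completes the proof. ∎

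*Remark.* The same bound $\Omega(p)$ holds for exact straight-line programs over $+,-,\times$ with real constants, without any interval condition. Such a program with $L$ operations has at most $2L$ constants, and its value at each $x_i$ is a polynomial of degree at most $2^L$ in them. By Warren's bound [7], $m\ge n$ polynomials of degree at most $d$ in $n$ variables have at most $(8edm/n)^n$ sign patterns. Comparing each value with the multiples of $2^{-p}$ in $[-3,3]$ gives a set $\mathcal N$ of size $2^{O(L(p+L))}$, and the volume argument applies unchanged. The exponential speedup in Theorem 3 is therefore due to rounding.
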